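\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\cP}{\mathcal P}

\title{When the hazard ratio for a time-dependent treatment\\ is an average of causal effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\sc Summary}
\medskip
A treatment that is started during follow-up is usually analysed by Cox regression on current treatment status. This analysis is widely held to have no causal meaning unless the illness-death process is Markov with proportional hazards. We show that it has one without either assumption. Suppose that treatment is never stopped, that its initiation is unconfounded, and that censoring is independent and may depend on the current state but not on the starting time. Under boundedness and positivity conditions on the hazards, the limit of the Cox estimator is then an average, with explicit non-negative weights, of causal contrasts between starting treatment at an exact time and never starting it. We determine all smooth risk-set weightings of the death rates that have this property. Under the same assumptions, the ordinary partial likelihood ratio has expectation at most one whenever all the causal contrasts lie on the null side of the tested value. This gives a lower confidence bound for the largest contrast and an upper confidence bound for the smallest. The bounds are valid at every sample size, use no smoothing or nuisance estimates, and extend to arbitrarily many small strata. Three converse results show that a beneficial treatment can appear harmful if censoring depends on the starting time, if treatment is coded by its duration, or if a binary confounder is entered as a regressor instead of as a stratum.

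\section{Introduction}
When treatment is started during follow-up, classifying patients by their eventual treatment produces immortal-time bias. The remedy developed for the Stanford Heart Transplant study was to move each patient from the untreated to the treated risk set on the day of transplantation. This gives the test of \citet{mantel1974}, the Cox model with a time-dependent treatment indicator \citep{cox1972,crowley1977}, and the extended Kaplan-Meier curve of \citet{simon1984} and \citet{snapinn2005}. These methods remain in routine use, but their causal meaning is disputed even when the starting time is randomized. An effective treatment changes who is alive, so the two risk sets are not comparable; see \citet{hernan2010}, \citet{aalen2015} and \citet{martinussen2020}.

Several authors have made this criticism precise. \citet{sjolander2020} argues that the extended Kaplan-Meier curve lacks a causal interpretation in the presence of frailty. \citet{knudsen2025} show that converting a current-treatment Cox model into interventional survival curves requires an implausible Markov property. They conclude that, without this property, the regression parameter has no causal interpretation even in the absence of confounding. \citet{mkr2026} therefore turn to the risk under the intervention that starts treatment at a given time. That risk is not pathwise differentiable, so they replace the exact time by a window. Their estimator requires survival after treatment to be estimated as a function of the starting time, which they identify as its main practical difficulty.

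In this paper we connect the two approaches. We consider a treatment that is never stopped and whose initiation is unconfounded. We assume bounded hazards, positivity, and independent censoring that does not depend on the starting time. In this setting the Cox hazard ratio is a weighted average of contrasts between the exact-time risks of \citet{mkr2026} and the risk under no treatment. The weights are non-negative, whatever the frailty and however the effect depends on time and on the starting time. The statement is false for the ratio of the death rates at a single time. It holds for the overall ratio because selection at late times is offset by the earlier differences in mortality that created it. We give a necessary and sufficient condition on a smooth risk-set weighting for this to happen.

Our second result needs no asymptotics. Under the same assumptions, the partial likelihood ratio gives valid one-sided tests about the exact-time effects at every sample size, although it is no longer a martingale. Thus there are exact confidence statements about these non-regular effects that use only the ordinary Cox output. They remain valid for stratified analyses, including matched pairs that share an unmeasured confounder. We also show that the sign of the hazard ratio is no longer reliable under three common departures: censoring that depends on the starting time, duration-dependent coding of treatment, and regression adjustment for a binary confounder.

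The closest earlier work is of three kinds. First, \citet{struthers1986}, \citet{lin1989} and \citet{xu2000} describe the limit of a misspecified Cox estimator in terms of hazards. \citet{martinussen2020} and \citet{ying2023} express the Cox parameter through potential survival functions when the model is correct. Second, for a treatment fixed at baseline, \citet{gill1980} uses integration by parts to prove consistency of logrank-type tests against stochastic ordering, and \citet{magirr2019} use monotone scores to guard against conclusions of the wrong sign. Our first lemma is a nonlinear version of Gill's argument in which individuals move between the groups. \citet{terschure2024} use the partial likelihood ratio as a test martingale for hypotheses about the ratio of hazards. Our hypotheses only order survival probabilities. Third, asking whether a conventional estimator is a non-negatively weighted average of causal effects is an idea from econometrics; see \citet{dechaisemartin2020}, \citet{goodman2021} and \citet{blandhol2022}.

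\section{Exact-time effects in the illness-death setting}

\subsection{Preamble}
We use the framework of \citet{mkr2026}. The states are 0 (untreated), 1 (treated) and 2 (dead). Everyone starts in state 0 and is followed on $[0,\tau]$, $\tau<\infty$. Let $U$ be the time at which treatment starts and $T$ the time of death. The transition hazards given the observed history are $\alpha_{01}(t)$, $\alpha_{02}(t)$ and $\alpha_{12}(t|u)$, where $u$ is the starting time. Write
$$
S_{02}(t)=e^{-\int_0^t\alpha_{02}(s)ds},\qquad
S_1(t|u)=e^{-\int_u^t\alpha_{12}(s|u)ds},\qquad
H(u,t)=\int_u^t\alpha_{02}(s)\,ds .
$$
We let $\cP$ be the set of laws that satisfy the following two conditions.
\begin{itemize}
\item[(A1)] The transition hazards are measurable and bounded, $\alpha_{01}$ and $\alpha_{02}$ are bounded away from zero, and death after treatment has positive probability.
\item[(A2)] Censoring is independent, with bounded hazard $c_0(t)$ in state 0 and $c_1(t)$ in state 1. The two may differ, but $c_1$ does not depend on $U$.
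\end{itemize}
No Markov property, proportionality or smoothness is assumed.

Put $g(u,t)=y_0(u)\alpha_{01}(u)\exp\{-\int_u^tc_1(s)ds\}$, where
$$
y_0(t)=e^{-\int_0^t(\alpha_{01}+\alpha_{02}+c_0)(s)ds},\qquad
y_1(t)=\int_0^tg(u,t)S_1(t|u)\,du
$$
are the probabilities of being at risk in states 0 and 1. The death rate among the untreated is $\alpha_{02}(t)$. Among the treated it is
$$
r(t)=\frac1{y_1(t)}\int_0^tg(u,t)S_1(t|u)\alpha_{12}(t|u)\,du .
$$

\subsection{Defining the causal contrast}
Like \citet{mkr2026}, we assume that intervening on the observed treatment hazard is causally valid. This is what we mean by unconfounded initiation. It permits unmeasured variables that affect the two death hazards in any way. We use the assumption only to interpret the results; the theorems are statements about laws in $\cP$.

Let $\tilde P_u$ be the law under the intervention that starts treatment at time $u$, and $\tilde P_\infty$ the law under no treatment. For $t>u$ we have $\tilde P_u(T>t)=S_{02}(u)S_1(t|u)$ and $\tilde P_\infty(T>t)=S_{02}(t)$. Define
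\begin{equation}\label{contrast}
\theta(u,t)=\frac{\log\tilde P_u(T>t\mid T>u)}{\log\tilde P_\infty(T>t\mid T>u)}
=\frac{-\log S_1(t|u)}{H(u,t)},\qquad 0\le u<t\le\tau .
\end{equation}
The two interventions agree until time $u$. Hence \eqref{contrast} compares two risks in the same population, and it does not condition on survival after treatment. We have $\theta(u,t)\le1$ exactly when $\tilde P_u(T\le t)\le\tilde P_\infty(T\le t)$.

Let $\theta_-$ and $\theta_+$ be the infimum and supremum of \eqref{contrast}. Thus $\theta_+\le1$ says that treatment does not raise the risk at any horizon, whenever it is started. For a constant $\theta$, let $P^\theta$ be the law obtained from $P$ by replacing $\alpha_{12}(t|u)$ with $\theta\alpha_{02}(t)$. It satisfies the Cox model, and all its contrasts equal $\theta$.

\bigskip
{\bf Example.}
Take $\alpha_{02}=1$, $\tau=2$ and $0<\delta<1$. Suppose that treatment prevents all deaths before time 1, and that the deaths so prevented occur soon afterwards:
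$$
\alpha_{12}(t|u)=I(t\ge1)+\frac{1-u}{\delta}\,I(u<1\le t<1+\delta).
$$
Then $0\le\theta(u,t)\le1$ throughout. However, $r(t)/\alpha_{02}(t)$ is of order $1/\delta$ on $(1,1+\delta)$. An average of the rate ratios over time can therefore lie far outside $[\theta_-,\theta_+]$, even if its weights are positive.
\hfill$\square$

\section{What the hazard ratio estimates}\label{sec:pop}

\subsection{Weighted ratios of rates}
Let $\Delta=\{(x_0,x_1):x_0>0,\ x_1\ge0,\ x_0+x_1\le1\}$. A \emph{weight function} is a function $W$ that is continuously differentiable on a neighbourhood of $\Delta$ and positive at the points of $\Delta$ with $x_1>0$. Its partial derivatives are denoted by $W_0$ and $W_1$. Define
$$
J_W(\theta)=\int_0^\tau W\{y_0(t),y_1(t)\}\{r(t)-\theta\alpha_{02}(t)\}\,dt ,
$$
and let $\theta_W$ be the root of this decreasing linear function. The choices $x_0x_1/(x_0+x_1)$ and $x_0x_1$ give the Mantel-Haenszel and Gehan rate ratios. The choice $W=1$ gives the ratio of the logarithms of the two extended Kaplan-Meier curves at $\tau$.

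The Cox estimator with covariate $I(U<t)$ converges to the root $\theta_C$ of
\begin{equation}\label{JC}
J_C(\theta)=\int_0^\tau\frac{y_0y_1}{y_0+\theta y_1}(r-\theta\alpha_{02})\,dt
=\int_0^\tau\left\{\frac{y_0(y_0\alpha_{02}+y_1r)}{y_0+\theta y_1}-y_0\alpha_{02}\right\}dt ;
\end{equation}
see \citet{lin1989}. The second form shows that $J_C$ is strictly decreasing and has a unique positive root. The Mantel-Byar statistic, before standardization, estimates $nJ_C(1)$ in a sample of size $n$.

We now describe the causal weights. For given $W$ and $\theta$, let
\begin{equation}\label{Gamma}
\Gamma(t,x)=\alpha_{01}y_0\frac{W+x(W_0-W_1)}{x^2}
+(\alpha_{02}+c_0)y_0\frac{W_0}{x}+(\theta\alpha_{02}+c_1)W_1 .
\end{equation}
Here the hazards and $y_0$ are evaluated at $t$, and $W$, $W_0$, $W_1$ at $\{y_0(t),x\}$. Let $y_1^\theta$ be the function $y_1$ under $P^\theta$, put $x_s(t)=sy_1(t)+(1-s)y_1^\theta(t)$, and define
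\begin{align*}
\nu(dt)&=\left[\int_0^1\Gamma\{t,x_s(t)\}\,ds\right]dt
+\left[\int_0^1\frac{W\{y_0(\tau),x_s(\tau)\}}{x_s(\tau)}\,ds\right]\delta_\tau(dt),\\
h(u,t)&=H(u,t)\int_0^1S_1(t|u)^s\,e^{-(1-s)\theta H(u,t)}\,ds ,
\end{align*}
where $\delta_\tau$ is the unit mass at $\tau$. The function $h$ is positive and satisfies
\begin{equation}\label{logmean}
e^{-\theta H(u,t)}-S_1(t|u)=h(u,t)\{\theta(u,t)-\theta\}.
\end{equation}
The weights are given by
\begin{equation}\label{omega}
\omega(du,dt)\ \propto\ I(u<t)\,g(u,t)h(u,t)\,du\,\nu(dt).
\end{equation}

\begin{thm}\label{thm:weights}
For a weight function $W$, the following statements are equivalent.
\begin{itemize}
\item[(i)] For every $P\in\cP$, $\theta_+\le1$ implies $\theta_W\le1$.
\item[(ii)] For every $P\in\cP$ there is a probability measure $\omega$ with $\theta_W=\int\theta(u,t)\,\omega(du,dt)$.
\item[(iii)] On $\Delta$, we have $W_0\ge0$, $W_1\ge0$ and $W+x_1(W_0-W_1)\ge0$.
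\end{itemize}
When they hold, $\omega$ may be taken as \eqref{omega} with $\theta=\theta_W$. Moreover, $\theta_W$ does not increase if $S_1$ is replaced by a pointwise larger survival function, the law remaining in $\cP$ and all other hazards being fixed.
\end{thm}

All proofs are in the Appendix. Condition (iii) holds for the three weight functions mentioned above. It also holds for the weight in \eqref{JC} at every $\theta$, which gives the following result.

\begin{thm}\label{thm:cox}
For every $P\in\cP$,
$$
\theta_C=\int\theta(u,t)\,\omega(du,dt),
$$
where $\omega$ is the probability measure \eqref{omega} with $\theta=\theta_C$, $W=x_0x_1/(x_0+\theta x_1)$ and
$$
\Gamma(t,x)=\frac{y_0\{\theta(\alpha_{01}+\alpha_{02})(y_0+x)+\theta c_0x+c_1y_0\}}{(y_0+\theta x)^2}.
$$
In particular, $\theta_-\le\theta_C\le\theta_+$. The hazard ratio $\theta_C$ is monotone in $S_1$ in the sense of Theorem~\ref{thm:weights}. The limit of the extended Kaplan-Meier curve for the treated satisfies
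$$
S_{02}(t)^{\theta_+}\le e^{-\int_0^tr(s)ds}\le S_{02}(t)^{\theta_-},\qquad t\le\tau .
$$
\end{thm}

The weights are simplest when there is no treatment effect and $c_0=c_1$. The weight of $(u,t)$ is then proportional to the product of three factors. These are the cumulative hazard $H(u,t)$, the share of the risk set at $t$ that started treatment at $u$, and the probability that follow-up in state 0 ends at $t$. In general the weights also depend on $S_1$.

Theorem~\ref{thm:cox} is consistent with the example of \citet{knudsen2025}, in which the rate ratio is constant but differs from the contrast $\theta(0,t)$ between always and never treating. The hazard ratio averages over all starting times, and it need not describe any particular one.

The average is also precisely estimable. Any estimand that always lies in $[\theta_-,\theta_+]$ equals the regression parameter when the Cox model holds. The Cox estimator is efficient in that model \citep[Chapter~VIII]{abgk1993}. At such laws, therefore, no regular estimator of any such estimand has a smaller asymptotic variance.

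\subsection{Two conditions that cannot be removed}
\citet{mkr2026} allow censoring after treatment to depend on the starting time. In applications it is also common to replace the treatment indicator by time on treatment, or by a gradually increasing or waning exposure. Either change can make a beneficial treatment appear harmful.

\begin{thm}\label{thm:converse}
\begin{itemize}
\item[(a)] Fix a censoring hazard $c_1(t|u)$ in state 1 that is continuous on $\{0\le u\le t\le\tau\}$. Consider all independently censored laws that satisfy (A1) and have this $c_1$ and a bounded $c_0$. Then $\theta_+\le1$ implies $\theta_C\le1$ for all these laws if and only if $c_1(t|u)$ does not depend on $u$.
\item[(b)] Let $\varphi\ge0$ be continuous on $[0,\tau]$ and not identically zero. Let $\beta_\varphi$ be the limiting Cox coefficient of the single covariate $\varphi(t-U)I(U<t)$. Then $\theta_+\le1$ implies $\beta_\varphi\le0$ for all $P\in\cP$ if and only if $\varphi$ is constant.
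\end{itemize}
\end{thm}

\section{Inference at every sample size}\label{sec:finite}
The sandwich variance of \citet{lin1989} gives asymptotic confidence intervals for $\theta_C$. We now show that the partial likelihood also supports exact statements about the contrasts \eqref{contrast}.

Let $Y_0(s)$ and $Y_1(s)$ be the numbers at risk in states 0 and 1 just before $s$. At an observed death time $s$, let $Z_s$ be the state of the individual who dies. Put
$$
\PL_t(\theta)=\prod_{\text{deaths }s\le t}\frac{\theta^{Z_s}}{Y_0(s)+\theta Y_1(s)},\qquad
\Lambda_t=\frac{\PL_t(\theta_1)}{\PL_t(\theta_0)},\qquad
\hat J(\theta)=\frac{\partial\log\PL_\tau(\theta)}{\partial\log\theta}.
$$
Under $P^{\theta_0}$ the process $\Lambda$ is a martingale. Under the hypotheses below it need not even be a supermartingale, because the rate ratio may cross $\theta_0$, as in the Example.

\begin{thm}\label{thm:finite}
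Suppose that $n\ge2$ independent individuals are observed, each with law $P\in\cP$.
\begin{itemize}
\item[(a)] If $\theta_+\le\theta_0<\theta_1$, then $E(\Lambda_\sigma)\le1$ for every stopping time $\sigma\le\tau$ of the observed filtration.
\item[(b)] If $0<\theta_1<\theta_0\le\theta_-$, then $E(\Lambda_\tau)\le1$.
\item[(c)] The equation $E\{\hat J(\theta)\}=0$ has a unique positive root. This root equals $\int\theta(u,t)\,\omega_n(du,dt)$ for a probability measure $\omega_n$.
\item[(d)] Fix $\delta>0$ and $0<\gamma<1$, and define
$$
\hat\theta_L=\sup\left\{\theta>0:\frac{\PL_\tau(\theta e^{\delta})}{\PL_\tau(\theta)}\ge\frac1\gamma\right\},\qquad
\hat\theta_U=\inf\left\{\theta>0:\frac{\PL_\tau(\theta e^{-\delta})}{\PL_\tau(\theta)}\ge\frac1\gamma\right\},
$$
with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. Then
$$
P(\hat\theta_L\le\theta_+)\ge1-\gamma,\qquad P(\theta_-\le\hat\theta_U)\ge1-\gamma .
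$$
\end{itemize}
\end{thm}

The difficulty in the proof is censoring. Postponing the death of a treated individual can strengthen the apparent evidence of harm, because other treated individuals may be censored in the meantime. We show that this is outweighed, in expectation, by the chance that the individual herself is censored first. The two directions need different arguments. For (a) we construct a supermartingale that dominates $\Lambda$. For (b) we use backward induction over the risk sets.

If $\hat\theta_U<1$, one may conclude at level $\gamma$ that treatment at some starting time lowers the risk at some horizon. The bound does not say which starting time or horizon this is. The cost of exactness is a constant factor. Let $\hat\theta$ be the Cox estimator, let $\mathcal I$ be the limit of the observed information for $\log\theta$ per individual, and take $\delta=d/\sqrt n$. A Taylor expansion of the log partial likelihood gives
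$$
\sqrt n\,\log(\hat\theta_U/\hat\theta)=\frac d2+\frac{\log(1/\gamma)}{d\,\mathcal I}+o_p(1),
$$
and the same expression for $\sqrt n\log(\hat\theta/\hat\theta_L)$. The constant $d$ must be chosen in advance. At the best choice, the bounds lie $\{2\log(1/\gamma)\}^{1/2}$ model-based standard errors from $\log\hat\theta$. For $\gamma=0.025$ this is $2.72$, in place of the usual $1.96$.

\bigskip
{\bf Remark.}
The proofs of (a) and (b) allow individuals to be treated at time zero and do not use the lower bounds in (A1). They need the ordering of $S_1(t|u)$ and $e^{-\theta_0H(u,t)}$ only for starting times that can occur. They therefore cover a two-arm trial with bounded hazards and arm-specific independent censoring. There the arms can be interchanged, so (a) applies in both directions. On the follow-up time scale, the logrank test of \citet{terschure2024} with a fixed alternative thus remains valid under optional stopping when the null hypothesis only orders the two survival curves.

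\section{Setting with baseline covariates}
Suppose now that treatment initiation is unconfounded only within strata. Stratum $v$ has its own law $P_v$ and contrasts $\theta_v(u,t)$, and nothing relates the laws of different strata. The stratified partial likelihood is the product of the partial likelihoods of the strata.

\begin{thm}\label{thm:strata}
Consider finitely many independent strata, where stratum $v$ consists of $n_v\ge2$ independent individuals with law $P_v\in\cP$. Let $\theta_-$ and $\theta_+$ be the infimum and supremum of $\theta_v(u,t)$ over $v$, $u$ and $t$. Then Theorem~\ref{thm:finite} holds for the stratified partial likelihood, with the average in (c) taken over $(v,u,t)$.
\end{thm}

The strata may be numerous and as small as pairs, so that no stratum-specific hazard can be estimated consistently. For example, \citet{mkr2026} show that a frailty acting on both treatment and death invalidates an intervention on the observed hazards. If this frailty is shared within known groups, such as hospitals or sibships, Theorem~\ref{thm:strata} applies conditionally on the frailties.

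It is more common to enter a confounder as a regressor. Let $L$ be a binary covariate with $P(L=l)=\pi_l>0$, and let $\beta^*$ be the limiting treatment coefficient in the working model $\lambda(t)\exp\{\beta I(U<t)+\xi L\}$.

\begin{thm}\label{thm:regression}
Fix $\pi_0$, $\pi_1$ and treatment hazards $\alpha_{01}(t|l)$, $l=0,1$, that are bounded above and away from zero. Consider all uncensored laws with these ingredients that satisfy (A1) at each level of $L$ and have $\alpha_{02}(t|1)/\alpha_{02}(t|0)$ constant in $t$. The implication
$$
\theta_l(u,t)\le1\ \text{ for all }l,u,t\quad\Longrightarrow\quad\beta^*\le0
$$
holds for all these laws if and only if $\alpha_{01}(t|0)=\alpha_{01}(t|1)$ for almost all $t$.
\end{thm}

Regression adjustment therefore guarantees the correct sign only when $L$ does not influence treatment. This is so even though the working model is correct for the untreated and there is no unmeasured confounding. The reason is that treated person-time contributes to the estimate of $\xi$. An effect of treatment that changes over time can then be mistaken for an effect of $L$. The same mechanism produces negative weights in linear two-way fixed effects regressions \citep{dechaisemartin2020,goodman2021}.

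\bigskip
{\bf Remark.}
Time-dependent confounding and dependent censoring are often handled by inverse probability weighting \citep{hernan2000}. Suppose that the weighted population has a law in $\cP$ whose death hazards are those under the exact-time interventions. Theorem~\ref{thm:cox} then applies to that law. The parameter of the current-treatment marginal structural Cox model is thus an average of causal contrasts even if that model is wrong. The finite-sample results are not claimed for weighted analyses.

\section{Concluding remarks}
For an unconfounded treatment that is never stopped, and under (A1) and (A2), the Cox hazard ratio is an average of the exact-time effects of \citet{mkr2026}. Frailty and failure of the Markov property cannot move it outside their range. The sign can be reversed by censoring that depends on the starting time, by duration-dependent coding, and by regression adjustment. Unlike frailty, these involve only observed variables and choices made by the analyst.

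The results do not make the hazard ratio a substitute for interventional risks. Its weights depend on the treatment and censoring patterns of the study, and it does not identify the best time to treat. Window interventions remain appropriate for that question.

We have proved Theorem~\ref{thm:finite}(b) only for a fixed horizon. Whether it holds at stopping times when treatment is time-dependent is open. Treatments that can be discontinued and competing causes of death are also outside the scope of our results.

\clearpage
\section*{Appendix}

We first give two lemmas and a perturbation that is used in all the converse results.

\begin{lem}\label{lem:identity}
Let $P\in\cP$. Let $\bar P$ differ from $P$ only in its bounded post-treatment death hazard, and mark its quantities with a bar. For every weight function $W$ and every $\theta\ge0$,
\begin{equation}\label{identity}
J_W(\theta)-\bar J_W(\theta)=-\int_{\bar y_1(\tau)}^{y_1(\tau)}\frac{W\{y_0(\tau),x\}}{x}\,dx
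-\int_0^\tau\int_{\bar y_1(t)}^{y_1(t)}\Gamma(t,x)\,dx\,dt .
\end{equation}
The same holds with $\tau$ replaced by any earlier horizon.
\end{lem}

\noindent{\it Proof.}
The functions $y_0$, $y_1$ and $\bar y_1$ are Lipschitz. Almost everywhere,
$$
y_0'=-(\alpha_{01}+\alpha_{02}+c_0)y_0,\qquad y_1'=\alpha_{01}y_0-(c_1+r)y_1,
$$
and likewise for $\bar y_1$. By (A1) and (A2), both $y_1(t)$ and $\bar y_1(t)$ lie between two positive multiples of $t$, and $y_1(t)-\bar y_1(t)=O(t^2)$. Put
$$
\Phi(t)=\int_{\bar y_1(t)}^{y_1(t)}\frac{W\{y_0(t),x\}}x\,dx .
$$
The arguments of $W$ stay in a compact subset of $\Delta$. Hence $\Phi$ is locally Lipschitz on $(0,\tau]$, and $\Phi(t)=O(t)$. Differentiation gives
\begin{align*}
\Phi'={}&W(y_0,y_1)\left(\frac{\alpha_{01}y_0}{y_1}-c_1-r\right)
-W(y_0,\bar y_1)\left(\frac{\alpha_{01}y_0}{\bar y_1}-c_1-\bar r\right)
+y_0'\int_{\bar y_1}^{y_1}\frac{W_0}{x}\,dx .
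\end{align*}
Rearranging, we obtain
\begin{align*}
&W(y_0,y_1)(r-\theta\alpha_{02})-W(y_0,\bar y_1)(\bar r-\theta\alpha_{02})\\
&\qquad=-\Phi'+\int_{\bar y_1}^{y_1}\left[\frac{\partial}{\partial x}\left\{W(y_0,x)\left(\frac{\alpha_{01}y_0}x-c_1-\theta\alpha_{02}\right)\right\}+y_0'\frac{W_0}x\right]dx .
\end{align*}
The expression in square brackets is $-\Gamma(t,x)$. Since $\Gamma=O(x^{-2})$, its integral over $x$ is bounded in $t$. Integrating over $[\epsilon,\tau]$ and letting $\epsilon\downarrow0$ gives \eqref{identity}.
\hfill$\square$

\bigskip
For non-negative integers $m$ and $k$, not both zero, define
$$
\rho_0(m,k)=\frac{m+\theta_0k}{m+\theta_1k},\qquad
\rho_1(m,k)=\frac{\theta_1}{\theta_0}\rho_0(m,k)=\frac{k+m/\theta_0}{k+m/\theta_1}.
$$
With $m$ untreated and $k$ treated individuals at risk, a death in state $z$ multiplies $\Lambda$ by $\rho_z(m,k)$. If $\theta_1<\theta_0$, then $\rho_1\le1$, and both factors are non-increasing in $m$ and non-decreasing in $k$. If $\theta_1>\theta_0$, these statements are reversed.

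\begin{lem}\label{lem:monotone}
Fix the times and types of all exits from state 0. For each treated individual $i$, fix a death time $t_i\in(U_i,\tau]\cup\{\infty\}$, with no ties among the times in $(0,\tau]$. Draw the censoring times of the treated independently with hazard $c_1$. Then $E(\Lambda_\tau)$ is non-decreasing in each $t_i$ if $0<\theta_1<\theta_0$, and $E\{\hat J(\theta)\}$ is non-increasing in each $t_i$ for every $\theta>0$.
\end{lem}

\noindent{\it Proof.}
Describe the risk sets by $(m,R)$, where $m$ is the number in state 0 and $R$ is the set of individuals in state 1. The fixed times determine a finite list of steps of the following kinds.
\begin{enumerate}
\item An untreated individual is censored, and $m$ falls by one.
\item An untreated individual starts treatment. Then $m$ falls by one and a new label joins $R$.
\item An untreated individual dies. This contributes $\rho_0(m,|R|)$, and $m$ falls by one.
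\item A time $t_j$ is reached. If $j\in R$, this contributes $\rho_1(m,|R|)$ and $j$ leaves $R$. Otherwise nothing happens.
\item Between two fixed times, each member of $R$ independently escapes censoring with a probability $p$. By (A2), $p$ is the same for all members.
\end{enumerate}
For a list $w$, let $V_w(m,R)$ be the expected product of the contributions, starting from $(m,R)$. We consider lists that have at most $m$ steps of kinds 1--3 and in which the entering labels are distinct and not in $R$. We claim that
\begin{equation}\label{key}
V_w(m,R)\ge\rho_1(m,k)\,V_w(m,R\setminus\{i\}),\qquad i\in R,\quad k=|R| .
\end{equation}

We use induction on the length of $w$. For the empty list, \eqref{key} says that $\rho_1\le1$. Otherwise let $w'$ be the list without its first step, and apply the induction hypothesis to $w'$.

If the first step is of kind 1 or 2, then \eqref{key} follows from $\rho_1(m-1,k)\ge\rho_1(m,k)$ or $\rho_1(m-1,k+1)\ge\rho_1(m,k)$, respectively. For kind 3 we need
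$$
\rho_0(m,k)\rho_1(m-1,k)\ge\rho_1(m,k)\rho_0(m,k-1).
$$
This is equivalent to $\rho_0(m-1,k)\ge\rho_0(m,k-1)$, which holds. For kind 4, the two sides of \eqref{key} are equal if $j=i$, and the claim is the induction hypothesis if $j\notin R$. If $j\in R\setminus\{i\}$, then
\begin{align*}
V_w(m,R)&=\rho_1(m,k)V_{w'}(m,R\setminus\{j\})\\
&\ge\rho_1(m,k)\rho_1(m,k-1)V_{w'}(m,R\setminus\{i,j\})=\rho_1(m,k)V_w(m,R\setminus\{i\}).
\end{align*}

It remains to treat kind 5. Put $q=1-p$, $x=m/\theta_1$ and $\kappa=m/\theta_1-m/\theta_0\ge0$, so that $1-\rho_1(m,l)=\kappa/(l+x)$ for $l\ge1$. For $0\le l\le k-1$, let $b_l=\binom{k-1}{l}p^lq^{k-1-l}$, and let $v_l$ be the average of $V_{w'}(m,R')$ over the subsets $R'\subseteq R\setminus\{i\}$ of size $l$. Averaging the induction hypothesis over the subsets of size $l+1$ and their members gives
\begin{equation}\label{vl}
v_{l+1}\ge\rho_1(m,l+1)v_l\ge\frac{l+1}{l+1+x}\,v_l,\qquad l\le k-2 .
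\end{equation}
Now apply the induction hypothesis to $i$ on the event that $i$ escapes censoring. The left side of \eqref{key} minus the right side is then at least
\begin{align*}
\sum_{l=0}^{k-1}b_lv_l\{p\rho_1(m,l+1)+q-\rho_1(m,k)\}
&=\frac\kappa{k+x}\sum_{l=0}^{k-1}b_lv_l\left\{q-\frac{p(k-1-l)}{l+1+x}\right\}\\
&=\frac{\kappa q}{k+x}\left\{\sum_{l=0}^{k-1}b_lv_l-\sum_{l=0}^{k-2}b_{l+1}\frac{l+1}{l+1+x}v_l\right\},
\end{align*}
where we used $p(k-1-l)b_l=q(l+1)b_{l+1}$. This is non-negative by \eqref{vl}, and \eqref{key} follows.

To prove the lemma, compare $t_i=s$ with $t_i=s'>s$. The two samples agree before $s$, and they agree throughout if $i$ is censored before $s$. Otherwise, let $w$ list the steps after $s$ when $t_i=s'$. The conditional expectation of the remaining contributions is the left side of \eqref{key} when $t_i=s'$, and the right side when $t_i=s$. This proves the first assertion. For the second, take $\theta_0=\theta$ and let $\theta_1\uparrow\theta$. The expectation is a finite sum, so $\{1-E(\Lambda_\tau)\}/\log(\theta/\theta_1)\to E\{\hat J(\theta)\}$.
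\hfill$\square$

\bigskip
\noindent{\it A perturbation.}
Start from a law with no treatment effect, $\alpha_{12}(t|u)=\alpha_{02}(t)$. Let $B\subseteq[0,t_B]$ be an interval, and let $\chi\ge0$ be a Lipschitz function that vanishes on $[0,t_B]$. For small $\epsilon>0$, put
\begin{equation}\label{pert}
\alpha_{12}^\epsilon(t|u)=\alpha_{02}(t)-\epsilon I(u\in B)\chi'(t).
\end{equation}
This hazard satisfies (A1). It multiplies $S_1(t|u)$ by $\exp\{\epsilon I(u\in B)\chi(t)\}$, so $\theta_+\le1$. We write $y_B(t)$ for the probability of being at risk at $t$ with $U\in B$.

Let $Q$ be continuous on $[t_B,\tau]$. We shall use the following fact:
\begin{equation}\label{device}
\begin{gathered}
\text{unless $Q$ is non-negative and non-increasing on $[t_B,\tau)$,}\\
\text{there is a $\chi$ as above with }-\int_{t_B}^\tau Q(t)\chi'(t)\,dt>0 .
\end{gathered}
\end{equation}
Indeed, if $Q(s_1)<0$, let $\chi$ rise linearly from 0 to 1 on a short interval after $s_1$ and then stay at 1. If $Q(s_1)<Q(s_2)$ with $s_1<s_2$, let it also fall linearly to 0 on a short interval after $s_2$.

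\bigskip
\noindent{\it Proof of Theorem \ref{thm:weights}}

Assume (iii). Then $\Gamma\ge0$, so the right side of \eqref{omega} is a non-negative measure. It is finite, because the density of $\nu$ is $O(t^{-2})$ and $\int_0^tg(u,t)h(u,t)du=O(t^2)$. It is non-zero because of the atom at $\tau$. Apply Lemma~\ref{lem:identity} with $\bar P=P^\theta$, for which $\bar J_W(\theta)=0$. Together with \eqref{logmean}, this gives
\begin{equation}\label{repr}
J_W(\theta)=\int\{y_1^\theta(t)-y_1(t)\}\,\nu(dt)
=\int\!\!\int_0^t\{\theta(u,t)-\theta\}g(u,t)h(u,t)\,du\,\nu(dt).
\end{equation}
Taking $\theta=\theta_W$ proves (ii) with the stated weights. If $S_1\ge\bar S_1$, then $y_1\ge\bar y_1$. By \eqref{identity}, $J_W(\bar\theta_W)\le\bar J_W(\bar\theta_W)=0$, and so $\theta_W\le\bar\theta_W$. It is clear that (ii) implies (i).

Suppose now that (iii) fails. By continuity, one of its three quantities is negative at a point $(x_0,x_1)$ with $x_0,x_1>0$ and $x_0+x_1<1$. We construct a law with no treatment effect. Put $t_0=\tau/2$. On $[0,t_0]$, take no censoring and constant hazards with
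$$
e^{-\alpha_{02}t_0}=x_0+x_1,\qquad e^{-\alpha_{01}t_0}=\frac{x_0}{x_0+x_1}.
$$
Then $y_0(t_0)=x_0$ and $y_1(t_0)=x_1$. In \eqref{Gamma}, the coefficients of $c_0$, $c_1$ and $\alpha_{01}$ are positive multiples of the three quantities in (iii). On $(t_0,\tau]$, set all hazards equal to 1, except that one with a negative coefficient is set equal to a large constant. With $\theta=1$, we then have $\Gamma(t,x)<0$ for all $(t,x)$ near $(t_0,x_1)$ with $t>t_0$.

Apply \eqref{pert} with $B=[0,t_0]$ and a non-zero $\chi$ supported on a short interval after $t_0$. This increases $y_1$ where $\chi>0$ and leaves it unchanged elsewhere. The unperturbed law has $J_W(1)=0$. By \eqref{identity}, the perturbed law has $J_W(1)>0$ for small $\epsilon$. Hence $\theta_W>1$ although $\theta_+\le1$, and (i) fails.
\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:cox}}

Let $W=x_0x_1/D$ with $D=x_0+\theta x_1$. Then
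$$
W_0=\frac{\theta x_1^2}{D^2},\qquad W_1=\frac{x_0^2}{D^2},\qquad
W+x_1(W_0-W_1)=\frac{\theta x_1^2(x_0+x_1)}{D^2}.
$$
Thus (iii) holds, and \eqref{Gamma} takes the stated form. For this $W$ we have $J_W(\theta)=J_C(\theta)$, so \eqref{repr} at $\theta=\theta_C$ gives the representation. If $S_1\ge\bar S_1$, then \eqref{identity} at $\theta=\bar\theta_C$ gives $J_C(\bar\theta_C)\le0$, and hence $\theta_C\le\bar\theta_C$.

For the last assertion, use Lemma~\ref{lem:identity} with $W=1$ and horizon $t$, taking $\theta=\theta_\pm$ and $\bar P=P^{\theta_\pm}$. Since $y_1^{\theta_+}\le y_1\le y_1^{\theta_-}$, it gives $\theta_-H(0,t)\le\int_0^tr(s)ds\le\theta_+H(0,t)$.
\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:converse}}

In both parts, sufficiency follows from Theorem~\ref{thm:cox}.

(a) Suppose that $c_1$ depends on $u$. By continuity there are $t_0<t_1<\tau$, disjoint intervals $B,B'\subset(0,t_0)$ and constants $c<c'$ with the following property. For $t\in[t_0,t_1]$, we have $c_1(t|u)\le c$ when $u\in B$, and $c_1(t|u)\ge c'$ when $u\in B'$.

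Take $c_0=0$ and $\alpha_{02}=\alpha_{12}=\eta$, where $\eta>0$ is small. Let $\alpha_{01}=\eta$ outside $B\cup B'$. On each of the two intervals let $\alpha_{01}$ be constant, with integral $\log2$ on the earlier one and $\log(1/\eta)$ on the later one. Write $y=y_0+y_1$. As $\eta\to0$, the functions $y_B$ and $y_{B'}$ stay bounded away from zero on $[t_0,t_1]$, while $y-y_B-y_{B'}\to0$ uniformly there.

Under \eqref{pert} with $t_B=t_0$, formula \eqref{JC} gives
$$
J_C(1)=-\epsilon\int Q(t)\chi'(t)\,dt+O(\epsilon^2),\qquad Q=\frac{y_0y_B}{y},
$$
where $Q$ is evaluated under the unperturbed law. Let $\bar c(t)$ be the mean censoring hazard in the whole risk set, and $\bar c_B(t)$ the mean among those with $U\in B$. On $(t_0,t_1)$,
$$
(\log Q)'=\bar c-\bar c_B-2\eta\ge\frac{y_{B'}}y(c'-c)-c\,\frac{y-y_B-y_{B'}}y-2\eta ,
$$
which is positive for small $\eta$. By \eqref{device}, we can choose $\chi$ and $\epsilon$ so that $J_C(1)>0$. Then $\theta_C>1$.

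(b) The limiting Cox score is strictly decreasing in the coefficient, so $\beta_\varphi$ has the sign of the score at zero. Take no censoring, $\alpha_{02}=\eta$ and $B=[0,t_B]$. Let $U^\circ$ have hazard $\alpha_{01}$ on $[0,\tau]$, with $U^\circ=\infty$ if no event occurs there. Under \eqref{pert}, the score at zero is
$$
-\epsilon\int e^{-\eta t}C(t)\chi'(t)\,dt+O(\epsilon^2),\qquad
C(t)=\mathrm{cov}\{I(U^\circ\le t_B),\ \varphi(t-U^\circ)I(U^\circ<t)\}.
$$
Suppose that the implication in (b) holds. By \eqref{device}, and on letting $\eta\to0$, the function $C$ is non-negative and non-increasing on $[t_B,\tau)$ for every $\alpha_{01}$ allowed by (A1).

Choose such hazards so that the law of $U^\circ$ converges weakly to equal masses at 0 and at a point $a\in(t_B,\tau)\cup\{\infty\}$. For $t>t_B$ with $t\ne a$,
$$
C(t)\to\{\varphi(t)-\varphi(t-a)I(a<t)\}/4 .
$$
Here $t_B>0$ is arbitrary. The choice $a=\infty$ shows that $\varphi$ is non-increasing. The choices $a<t$ show that $\varphi(t)\ge\varphi(t-a)$. Hence $\varphi$ is constant.
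\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:finite}}

We construct samples from $P$ and $P^{\theta_0}$ on one probability space. First generate the exits from state 0. Give each treated individual $i$ a censoring time $C_i>U_i$ with hazard $c_1$ and a unit exponential variable $E_i$, all independently. Put
$$
T_i=\inf\{t\in(U_i,\tau]:-\log S_1(t|U_i)\ge E_i\},\qquad
T_i^\circ=\inf\{t\in(U_i,\tau]:\theta_0H(U_i,t)\ge E_i\},
$$
with $\inf\emptyset=\infty$. The death times $T_i$ give a sample from $P$, and the $T_i^\circ$ give a sample from $P^{\theta_0}$. Almost surely, there are no ties in $(0,\tau]$ between the times of different individuals.

We shall use the identity
\begin{equation}\label{mart}
m\{\rho_0(m,j)-1\}+\theta_0j\{\rho_1(m,j)-1\}=(m+\theta_1j)\rho_0(m,j)-(m+\theta_0j)=0 .
\end{equation}
It shows that $\Lambda$, which is bounded, is a martingale with mean one under $P^{\theta_0}$.

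\medskip
(a) Here $T_i^\circ\le T_i$. Let $\mathcal G_t$ be generated by the exits from state 0 up to $t$ and by $I(T_i^\circ\le s)$ and $I(C_i\le s)$, $s\le t$. In this filtration, $T_i^\circ$ has hazard $\theta_0\alpha_{02}$ and $C_i$ has hazard $c_1$ after $U_i$. At time $T_i^\circ$ the value $E_i=\theta_0H(U_i,T_i^\circ)$ becomes known, and hence so does $T_i$. The observed filtration is therefore contained in $(\mathcal G_t)$.

At time $t$, let $m$ be the number in state 0, and put
$$
k=\#\{i:U_i\le t<T_i\wedge C_i\},\qquad j=\#\{i:U_i\le t<T_i^\circ\wedge C_i\}\le k .
$$
Define
$$
\Xi_t=\Lambda_t\prod_{l=j+1}^k\rho_1(m,l).
$$
This is the value that $\Lambda$ would take if the $k-j$ individuals who have outlived $T_i^\circ$ died at once. We have $\Xi_0=1$, and $\Lambda\le\Xi$ because $\rho_1\ge1$. The process $\Xi$ is constant between the following events.
\begin{enumerate}
\item A time $T_i^\circ<C_i$ is reached, at rate $\theta_0\alpha_{02}j$. This multiplies $\Xi$ by $\rho_1(m,j)$.
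\item A time $T_i<C_i$ is reached. Then $\Lambda$ is multiplied by $\rho_1(m,k)$ and $k$ falls by one, so $\Xi$ is unchanged. If $T_i=T_i^\circ$, we regard this event as following immediately after event 1.
\item An untreated individual dies, at rate $\alpha_{02}m$. This multiplies $\Xi$ by
$$
\rho_0(m,k)\prod_{l=j+1}^k\frac{\rho_0(m-1,l)}{\rho_0(m,l)}
\le\rho_0(m,k)\prod_{l=j+1}^k\frac{\rho_0(m,l-1)}{\rho_0(m,l)}=\rho_0(m,j).
$$
\item An untreated individual is censored or starts treatment. Each factor $\rho_1(m,l)$ is replaced by $\rho_1(m-1,l)$ or $\rho_1(m-1,l+1)$, so $\Xi$ does not increase.
\item One of the $j$ individuals is censored, at rate $c_1j$. This multiplies $\Xi$ by $\rho_1(m,j)/\rho_1(m,k)$.
\item One of the other $k-j$ is censored, at rate $c_1(k-j)$. This multiplies $\Xi$ by $1/\rho_1(m,k)$.
\end{enumerate}
Events whose rate is zero are omitted. By \eqref{mart}, events 1 and 3 together make a non-positive contribution to the drift of $\Xi$. Events 5 and 6 contribute
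$$
\frac{c_1\,\Xi_{t-}}{\rho_1(m,k)}\Bigl[j\{\rho_1(m,j)-1\}-k\{\rho_1(m,k)-1\}\Bigr].
$$
This is also non-positive, because
$$
l\{\rho_1(m,l)-1\}=\left(\frac m{\theta_0}-\frac m{\theta_1}\right)\frac l{l+m/\theta_1}
$$
is non-negative and non-decreasing in $l$. Hence $\Xi$ is a bounded $(\mathcal G_t)$-supermartingale. Optional stopping gives $E(\Lambda_\sigma)\le E(\Xi_\sigma)\le1$.

\medskip
(b) Here $T_i\le T_i^\circ$. Condition on the exits from state 0 and on all the $E_i$, which leaves the law of the censoring times unchanged. Replace $T_i$ by $T_i^\circ$ for one individual at a time. By Lemma~\ref{lem:monotone}, no replacement decreases the conditional expectation of $\Lambda_\tau$. Therefore $E_P(\Lambda_\tau)\le E_{P^{\theta_0}}(\Lambda_\tau)=1$.

\medskip
(c) We have
$$
\hat J(\theta)=\sum_{\text{deaths }s}\left\{Z_s-\frac{\theta Y_1(s)}{Y_0(s)+\theta Y_1(s)}\right\}.
$$
Since $n\ge2$, a death in either state occurs with positive probability while both risk sets are non-empty. Thus $E\{\hat J(\theta)\}$ is continuous and strictly decreasing, positive near zero, and negative for large $\theta$. It therefore has a unique root.

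Fix $\theta>0$. Let the individuals numbered below $i$ follow $P$, and let those numbered above $i$ follow $P^\theta$. Let $\phi_i(u,t)$ be the expectation of $\hat J(\theta)$ when individual $i$ starts treatment at $u$, has death time $t\in(u,\tau]\cup\{\infty\}$, and is censored with hazard $c_1$. This function is bounded and measurable. It is continuous in $t$ on $(u,\tau]$, because all other times have continuous distributions there. By Lemma~\ref{lem:monotone}, it is non-increasing in $t$. Hence there is a finite non-negative measure $\nu_i(dt|u)$ on $(u,\tau]$ with
$$
\nu_i([t,\tau]\,|\,u)=\phi_i(u,t)-\phi_i(u,\infty).
$$
This measure has a positive atom at $\tau$, since an observed treated death at $\tau$ adds $Y_0/(Y_0+\theta Y_1)$ to the score. For a random death time $T$,
$$
E\{\phi_i(u,T)\}=\phi_i(u,\infty)+\int P(T\le t)\,\nu_i(dt|u).
$$
The score has mean zero under $P^\theta$. Changing the laws from $P^\theta$ to $P$ one individual at a time, and using \eqref{logmean}, we obtain
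\begin{equation}\label{reprn}
E\{\hat J(\theta)\}=\sum_{i=1}^n\int_0^\tau y_0(u)\alpha_{01}(u)\int\{\theta(u,t)-\theta\}h(u,t)\,\nu_i(dt|u)\,du .
\end{equation}
Evaluating \eqref{reprn} at the root and normalizing the measure proves (c).

\medskip
(d) The log partial likelihood is concave in $\log\theta$. The ratio defining $\hat\theta_L$ is therefore non-increasing in $\theta$, and the ratio defining $\hat\theta_U$ is non-decreasing. If $\hat\theta_L>\theta_+$, the first ratio is at least $1/\gamma$ at $\theta_+$, which is positive by (A1). By (a) and Markov's inequality, this has probability at most $\gamma$. If $\hat\theta_U<\theta_-$, then $\theta_->0$ and the second ratio is at least $1/\gamma$ at $\theta_-$. By (b), this also has probability at most $\gamma$.
\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:strata}}

For (a), the processes $\Xi$ of the strata are independent non-negative supermartingales. Their product is a supermartingale in the joint filtration, and it dominates the stratified likelihood ratio. For (b), the expectation factorizes over the strata. For (c), sum \eqref{reprn} over the strata and evaluate at the root of the sum. The proof of (d) is unchanged.
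\hfill$\square$

\bigskip
\noindent{\it Proof of Theorem \ref{thm:regression}}

Let $y_{zl}(t)$ be the probability of being at risk in state $z$ with $L=l$, and let $f_{zl}(t)$ be the corresponding density of deaths. A dot denotes summation over an index, and $f=f_{\cdot\cdot}$. The limiting log partial likelihood is
$$
\ell(\beta,\xi)=\int_0^\tau\Bigl\{\sum_{z,l}f_{zl}(\beta z+\xi l)-f\log\sum_{z,l}y_{zl}e^{\beta z+\xi l}\Bigr\}\,dt .
$$
All four $y_{zl}$ are positive for $t>0$, and deaths occur in all four cells. Hence $\ell$ is strictly concave and has a unique maximizer. Put $p_l(t)=1-\exp\{-\int_0^t\alpha_{01}(s|l)ds\}$.

Suppose first that the treatment hazards agree, and write $p=p_0=p_1$. Let $\xi_0$ maximize $\ell(0,\cdot)$, and put $\lambda=f/\sum_ly_{\cdot l}e^{\xi_0l}$. Define
$$
D_l=y_{1l}-py_{\cdot l}=(1-p)y_{1l}-py_{0l}.
$$
We have $y_{0l}=\pi_l(1-p)S_{02}(t|l)$. If all $\theta_l(u,t)\le1$, then $y_{1l}\ge\pi_lpS_{02}(t|l)$, so $D_l\ge0$. Moreover, $D_l(0)=0$ and
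$$
D_l'=-(f_{1l}-pf_{\cdot l})-\alpha_{01}D_l .
$$
Since $\sum_l(f_{\cdot l}-y_{\cdot l}e^{\xi_0l}\lambda)=0$,
\begin{align*}
\frac{\partial\ell}{\partial\beta}(0,\xi_0)
&=\sum_l\int_0^\tau(f_{1l}-pf_{\cdot l}-D_le^{\xi_0l}\lambda)\,dt\\
&=-\sum_l\left\{D_l(\tau)+\int_0^\tau(\alpha_{01}+e^{\xi_0l}\lambda)D_l\,dt\right\}\le0 .
\end{align*}
The profile log likelihood for $\beta$ is strictly concave, so $\beta^*\le0$.

Suppose next that the treatment hazards differ, and put $d=p_1-p_0$. After relabelling $L$ if necessary, $d(t_0)>0$ for some $t_0\in(0,\tau)$. For large $M$, let
$$
\lambda(t)=1+M^2I(t\le1/M)+M^{3/2}I(t_0\le t\le t_0+1/M),\qquad A(t)=\int_0^t\lambda(s)\,ds .
$$
In both states, let the death hazard be $\lambda$ when $L=1$ and $e^{-M}\lambda$ when $L=0$. The working model is then correct, with $(\beta,\xi)=(0,M)$. Write
$$
G=\exp(-e^{-M}A),\qquad v=\frac{\pi_1e^{-A}}{\pi_1e^{-A}+\pi_0e^{-M}G}.
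$$
In the risk set weighted by $e^{ML}$, the mean of $L$ is $v$, the mean of $I(U<t)$ is $p_0+vd$, and their covariance is $v(1-v)d$. Also, $(1-v)f=\pi_0e^{-M}G\lambda$. The entries of the information matrix therefore satisfy
$$
b=\frac{\mathcal I_{\beta\xi}}{\mathcal I_{\xi\xi}}
=\frac{\int_0^\tau d(t)v(t)G(t)\lambda(t)\,dt}{\int_0^\tau v(t)G(t)\lambda(t)\,dt}.
$$

Apply \eqref{pert} at the level $L=0$ only, with $B=[0,t_0/2]$. For $t\ge t_0/2$ the unperturbed law has $y_B(t)=\pi_0p_0(t_0/2)G(t)$ at this level. The gradient of $\ell$ at $(0,M)$ becomes
$$
-\epsilon\int y_B\,(1-p_0-vd,\ -v)\,\chi'\,dt+O(\epsilon^2).
$$
By the implicit function theorem, the derivative of $\beta^*$ at $\epsilon=0$ is a positive multiple of $-\int Q\chi'\,dt$, where
$$
Q=G\{1-p_0-v(d-b)\}.
$$

Now let $M\to\infty$. Then $G\to1$ uniformly. On $[0,1/M]$, the function $v$ is bounded away from zero, $d=O(1/M)$, and $\lambda$ has integral at least $M$. On the rest of $[0,\tau]$, $\lambda$ has integral at most $\tau+M^{1/2}$. It follows that $b\to0$. Furthermore,
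$$
v(t_0)\to v_0=\frac{\pi_1e^{-t_0}}{\pi_1e^{-t_0}+\pi_0}>0,\qquad v(t_0+1/M)\to0 .
$$
Hence $Q(t_0+1/M)-Q(t_0)\to v_0d(t_0)>0$. Fix $M$ so large that this difference is positive. By \eqref{device}, there are $\chi$ and $\epsilon>0$ for which $\beta^*>0$, although all $\theta_l(u,t)\le1$.
\hfill$\square$

\end{document}
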